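\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
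\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Nonlinear Feature Learning in Three-Layer Neural Networks without an Error Floor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Three-layer networks can learn a hierarchical target $g(p(x))$ by extracting the nonlinear feature $p$ and then fitting the link $g$. The guarantee of Nichani, Damian and Lee, and its extension to higher degree by Wang, Nichani and Lee, recover $p$ only when it is nearly Gaussian, and leave an error that does not shrink with more data. We show that alternately training the last two layers removes this error floor. Our general purpose theorem competes with every identifiable target whose feature lies within a constant angle of the one-step feature. We then prove that \emph{every} degree $k$ spherical harmonic, and every element of the $k$th Gaussian chaos, is identifiable with a dimension-free constant. For smooth links and noise variance $\varsigma^2$, this gives test error $\tilde O(\varsigma^2d^k/n+n^{-4/5})$ in polynomial time once $n=\tilde\Omega(d^k)$. The first term is optimal up to logarithms. The result covers the targets of both earlier papers. With a different warm start it also covers arbitrary features, with no incoherence condition, for every polynomial link and every monotone link in our class.
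\end{abstract}

\section{Introduction}

A common explanation for the power of depth is that hidden layers find features in terms of which the target is simple. The basic test case is $f^*(x)=g(p(x))$, where $p$ is a polynomial of degree $k$ in $d$ variables and $g$ is an unknown function of one variable. The feature has about $d^k$ parameters, while $f^*$ can have arbitrarily high degree.

Nichani, Damian and Lee \cite{NDL} analyzed a three-layer network that takes one gradient step on its middle layer and then fits its outer layer. Let $\K$ be the kernel operator of the first layer, and $m_2,m_1$ the inner and outer widths. For any $q$ with two bounded derivatives and a suitable scale $\bar\eta$, their main theorem bounds the test error by
\begin{equation}\label{eq:old}
\tilde O\Big(\|q\circ(\bar\eta\,\K f^*)-f^*\|^2+\frac{\|\K\|_{op}\|\K f^*\|^{-2}}{n}+\frac{\|\K f^*\|^{-1}}{m_2}+\frac1{m_1}+\frac1{\sqrt n}\Big).
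\end{equation}
The first term depends on neither the sample size nor the widths. For $p=x^TAx$ they bound it by $\tilde O(\|A\|_{op}^{1/3})$, using a central limit theorem for $p$. This is never better than $d^{-1/6}$, and says nothing when $A$ has a large eigenvalue. The term is not an artifact of their estimate: it can be of constant order (Proposition~\ref{prop:floor}). This raises the question:

\begin{center}
\emph{Can a three-layer network learn a function of a nonlinear feature to arbitrary accuracy, at the statistical cost of the feature, even when the feature is far from Gaussian?}
\end{center}

\subsection{Our contributions}

\begin{itemize}
\item Theorem~\ref{thm:main} is a general purpose guarantee for training that alternates between the last two layers. Where \eqref{eq:old} needs $\K f^*$ to be the right feature, we need it only to be within a constant angle of an identifiable one. The term in $m_2$ disappears, the feature learning term is multiplied by the noise variance, and $n^{-1/2}$ improves to $n^{-4/5}$.

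\item Theorem~\ref{thm:ident} shows that all features of pure degree $k$ are identifiable: no function of one such feature $u$ approximates $g(p)$ to better than a constant times $\sin\angle(u,p)$. The proof uses an exact integration by parts in place of a central limit theorem.

\item Theorem~\ref{thm:examples} gives end-to-end guarantees for incoherent features under the link condition of \cite{NDL,WNL}, and for \emph{arbitrary} features when the link is monotone or a polynomial. It also strengthens the depth separation of \cite{NDL} (Section~\ref{sec:sep}).
\end{itemize}

The table gives the number of noiseless samples sufficient for squared error $\epsilon$ with a smooth link, up to logarithms. Here $Z\sim\mathcal N(0,1)$.

\begin{center}\small
\begin{tabular}{l|l|l|l|l}
 & Feature & Link & Samples & Accuracy\\\hline
\cite{NDL} & incoherent, $k=2$ & Lipschitz, $\E g'(Z)\ne0$ & $d^2/\epsilon+\epsilon^{-2}$ & $\epsilon\gtrsim\|A\|_{op}^{1/3}$\\
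\cite{WNL} & $\Theta(d)$ independent blocks & polynomial, $\E g'(Z)\ne0$ & $d^k/\epsilon^3$ & $\epsilon>1/d$\\
Here & incoherent & $\E g'(Z)\neq0$ & $d^k+\epsilon^{-5/4}$ & all $\epsilon$\\
Here & arbitrary & polynomial or monotone & $d^k+\epsilon^{-5/4}$ & all $\epsilon$
\end{tabular}
\end{center}

These gains have two costs. We assume a well-conditioned first layer, which \eqref{eq:old} does not; in the examples a polynomial activation provides it. Also, for coherent features the first gradient step is replaced by another polynomial time warm start, which is not gradient descent on the square loss.

\subsection{Related Work}

\paragraph{Nonlinear Feature Learning.} The closest works are \cite{NDL} and Wang, Nichani and Lee \cite{WNL}, from whom we take the one-dimensional bottleneck. For polynomial links, \cite{NDL} lower their floor to $\|A\|_{op}^2$. Fu et al.\ \cite{FWNL} learn several incoherent quadratic features from $\tilde O(d^4)$ samples, again with a floor. The papers \cite{DPZK,TDPK,WTDKL} treat targets with more levels or many features, drawn from random ensembles. Diakonikolas et al.\ \cite{DKMRT} learn intersections of quadratic threshold functions by extracting quadratic features. We consider only a single feature, so our results do not subsume these. The idea that upper layers correct lower ones is due to Allen-Zhu and Li \cite{AZL}; see also \cite{DVTK}.

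\paragraph{Single Index Models.} Alternating between link and direction goes back to projection pursuit \cite{FS}; see \cite{BBSS} for joint training of a network on Gaussian inputs. Our identifiability condition is related to the alignment sharpness that Zarifis et al.\ \cite{ZWDD} prove for linear features and monotone links. For bounded monotone links, Isotron and its kernel versions \cite{KKKS,GK} already reach any accuracy for any feature, with $d^k$ multiplied by a power of $1/\epsilon$. We use \cite{KKKS} as a warm start, and in that case our contribution is the rate.

\paragraph{Geometry of Polynomial Features.} Our key estimate, Lemma~\ref{lem:wedge}, bounds a Malliavin determinant from below. For Gaussian inputs, Nualart and Tudor \cite{NT} prove that it is nonzero, with a quantitative bound when $k\le4$. Bigoni et al.\ \cite{BMPZ} and Nouy and Pasco \cite{NP} find features by aligning their gradients with observed gradients of the target, the latter through an eigenvalue problem. Our last warm start applies this idea to a learned predictor. It also uses label thresholding \cite{CM}, lifting \cite{CSV} and greedy low-rank optimization \cite{Jaggi,LSS}.

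\section{Preliminaries}

\subsection{Problem Setup}

Throughout, $L\ge2$ is a fixed constant.

\paragraph{Data distribution.} We observe i.i.d.\ pairs $(x,y)$ with $x\sim\nu$. Write $f^*(x)=\E[y\mid x]$ and $\varsigma^2=\E(y-f^*(x))^2$. The setting of \cite{NDL,WNL} is $\varsigma=0$.

\begin{assumption}\label{as:y}
$\|y\|_s\le Ls^L$ for all $s\ge1$.
\end{assumption}

\paragraph{Three-layer neural network.} The first layer is a frozen embedding $h(x)=\Lambda\sigma_2(Vx)\in\R^{m_2}$, where the normalizing matrix $\Lambda$ does not depend on the data. With $\theta=(a,w)$, the network is
\[
f(x;\theta)=q_a(u_w(x)),\qquad u_w(x)=\ip{w}{h(x)},\qquad q_a(z)=a_0+\sum_{j=1}^{m_1}a_j\relu(z-b_j).
\]
Thus the middle weight matrix has rank one, as it does in \cite{NDL} after the first step. The biases $-B=b_1<\dots<b_{m_1}=B$ are equally spaced, with $B=eL(100\log n)^L$. Let $\cW$ be the range of $\E[hh^T]$ and $D=\dim\cW$. Then $h(x)\in\cW$ almost surely.

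\begin{definition}
A random variable $U$ is \emph{regular} if $\|U\|_s\le Ls^L$ for all $s\ge1$, and $\PP(|U-t|\le\delta)\le L\delta^{1/L}$ for all $t\in\R$ and $\delta>0$.
\end{definition}

\begin{assumption}\label{as:h}
$u_w$ is regular for every unit vector $w\in\cW$.
\end{assumption}

In particular $\|u_w\|\asymp|w|$ on $\cW$.

\paragraph{Training Algorithm.} Let $\hE$ denote an average over a fresh batch of $n$ samples, and let $\widehat\cL(\theta)=\frac12\hE(f(x;\theta)-y)^2$. Stage 1 of Algorithm~\ref{alg} is the gradient step of \cite{NDL}, normalized. Stage 2 alternates between the layers, with $q_a$ constrained to a convex set $\cQ$ defined below. We will take $T=O(\log n)$, so the algorithm uses $\tilde O(n)$ samples in total.

\begin{algorithm}[t]
\caption{Alternating layer-wise training}\label{alg}
\begin{algorithmic}
\STATE \COMMENT{Stage 1: warm start}
\STATE $w\leftarrow\hE[y\,h(x)]$; \quad $w\leftarrow w/|w|$
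\STATE \COMMENT{Stage 2: alternate}
\FOR{$t=1,\dots,T$}
\STATE $a\leftarrow$ minimizer of $\widehat\cL(\cdot,w)$ subject to $q_a\in\cQ$, to accuracy $1/n$, by projected gradient descent
\STATE $w\leftarrow w-\eta(I-ww^T)\nabla_w\widehat\cL(a,w)$; \quad $w\leftarrow w/|w|$
\ENDFOR
\STATE Fit $a$ once more, and return $\hat\theta=(a,w)$
\end{algorithmic}
\end{algorithm}

\subsection{Technical definitions}

The kernel operator of the first layer is $(\K f)(x)=\ip{h(x)}{\E[fh]}$.

\begin{definition}[Links]
$\cG_L$ is the set of locally Lipschitz $g:\R\to\R$, with right derivative $g'$, such that for each integer $R\ge1$ the quantities $\sup|g|$, $\sup|g'|$ and the total variation of $g'$ on $[-R,R]$ are at most $LR^L$. We set $\beta=2$ if $g'$ is also $LR^L$-Lipschitz on each $[-R,R]$, and $\beta=1$ otherwise.
\end{definition}

For suitable $L$, this class contains any polynomial and any link allowed in \cite[Theorem 3]{NDL} with $\beta=2$, and $\relu$ with $\beta=1$. Let $\cQ$ be the set of $q_a\in\cG_{3L2^L}$ with $\sum_{j\ge1}a_j=0$. Its members are constant on either side of $[-B,B]$. It is described by finitely many $\ell_1$ and $\ell_\infty$ constraints on linear images of $a$, so each fit takes polynomial time.

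\begin{definition}[Identifiability]
Let $g\in\cG_L$, let $w^*\in\cW$ be a unit vector and let $p=u_{w^*}$. The pair $(g,p)$ is \emph{identifiable} if
\[
\|q(u_w)-g(p)\|\ge|w-w^*|/L
\]
for all $q\in\cQ$ and all unit $w\in\cW$ with $|w-w^*|\le1/L$.
\end{definition}

\subsection{Notation}

We write $\|\cdot\|_s$ for the $L^s$ norm, $\|\cdot\|=\|\cdot\|_2$, $\angle$ for the angle in $L^2(\nu)$, and $|\cdot|$ for the Euclidean norm. Constants $c,C$, and those hidden by $\lesssim$, $\asymp$ and $O$, depend only on $L$ and $k$ unless we say otherwise. The symbol $\tilde O$ hides powers of $\log n$, and a hypothesis $X=\tilde\Omega(Y)$ means that $X/Y$ exceeds a sufficiently large power of $\log n$. High probability means probability $1-O(n^{-10})$. Running times count arithmetic operations.

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:y} and~\ref{as:h}, there are constants $c,\eta>0$ and $T=O(\log n)$ with the following property. Let $n=\tilde\Omega(D)$ and $m_1=\tilde\Omega(1)$, and let $(g,p)$ be any identifiable pair. Suppose that either
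\begin{enumerate}[(i)]
\item $\angle(p,\K f^*)\le c$ and $n=\tilde\Omega(D\|\K f^*\|^{-2})$, or
\item Stage 1 is replaced by a procedure that returns a unit $w\in\cW$ with $\angle(p,u_w)\le c$.
\end{enumerate}
Then with high probability the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:new}
\|f(\cdot;\hat\theta)-f^*\|^2\lesssim\underbrace{\|g\circ p-f^*\|^2}_{\text{misspecification}}+\tilde O\Big(\underbrace{\frac{\varsigma^2D}{n}}_{\text{feature}}+\underbrace{\frac{m_1}{n}+\frac1{m_1^{2\beta}}}_{\text{link}}\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. We compare the terms with those of \eqref{eq:old}.

\begin{enumerate}
\item The feature $p$ is free to move in a cone of constant angle around $\K f^*$. If $f^*=g\circ p$ for an identifiable pair in this cone, the first term is zero.
\item Rescale $\K$ to have trace one, as in \cite{NDL}. Then the sample size in (i) is their threshold $\|\K\|_{op}\|\K f^*\|^{-2}$. Without noise it is paid once, and is not divided by the target accuracy.
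\item With $m_1\asymp n^{1/(2\beta+1)}$, the link costs $n^{-4/5}$ if it is smooth and $n^{-2/3}$ if it has kinks.
\end{enumerate}

\subsection{Proof Sketch}

Ignore sampling and width errors, and let $f^*=g(p)$, $u=u_w$ and $r=|w-w^*|$. Let $q$ be the fitted link and $H=q(u)-f^*$ the residual. The inner product of the gradient with $w-w^*$ is $\ip{H}{q'(u)(u-p)}$. A good fit forces $q'(u)\approx g'(u)$, and Taylor's formula gives
\[
g'(u)(u-p)\approx g(u)-g(p)=H+(g-q)(u).
\]
Since $q$ is optimal in a convex set, $\ip{H}{(g-q)(u)}\ge0$. The inner product is therefore at least about $\|H\|^2$, which is $\gtrsim r^2$ by identifiability. So each round contracts $r$ by a constant factor. The variance of the empirical gradient is $\tilde O(D(r^2+\varsigma^2)/n)$, and the contraction absorbs the part proportional to $r^2$.

\section{Examples}\label{sec:examples}

Fix $k\ge1$, and let $d$ exceed a constant. We treat two distributions together. In both, the rows of $V$ are independent uniform unit vectors, and the feature space $\cV_k$ has dimension $D=\Theta(d^k)$.

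\begin{itemize}
\item \emph{Sphere}, as in \cite{NDL}. Here $\nu$ is uniform on $\mathcal S^{d-1}(\sqrt d)$ and $\cV_k$ is the space of degree $k$ spherical harmonics. We take $\sigma_2(t)=\sqrt D\,G^{(d)}_k(t/\sqrt d)$, where $G_k^{(d)}$ is the Gegenbauer polynomial with $G_k^{(d)}(1)=1$, and $\Lambda=\sqrt{D/m_2}\,I$.
\item \emph{Gaussian}, as in \cite{WNL}. Here $\nu=\mathcal N(0,I_d)$ and $\cV_k$ is the span of the Hermite polynomials of degree $k$. We take $\sigma_2=He_k$, and $\Lambda$ the square root of the pseudoinverse of the covariance matrix $(k!\ip{v_i}{v_j}^k)_{ij}$.
\end{itemize}

On the sphere every quadratic form is a constant plus an element of $\cV_2$, so $k=2$ covers all matrices $A$.

\subsection{Warmup: single index models}

Let $k=1$, let $\nu$ be Gaussian, and let $u,p$ have norm one and angle $\vartheta$. If $g$ has normalized Hermite coefficients $c_j$, then
\[
\min_q\|q(u)-g(p)\|^2=\sum_{j\ge1}c_j^2(1-\cos^{2j}\vartheta)\ge\Var(g(p))\sin^2\vartheta.
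\]
Identifiability thus holds whenever the target has variance bounded below. This familiar computation relies on $(u,p)$ being jointly Gaussian.

\subsection{Functions of degree $k$ features}

The same conclusion holds in every degree, however far $(u,p)$ is from Gaussian.

\begin{theorem}\label{thm:ident}
Let $u,p\in\cV_k$ have norm one, and let $g\in\cG_L$ satisfy $\Var(g(p))\ge1/L$. Then every measurable $q$ satisfies
\[
\|q(u)-g(p)\|\gtrsim\sin\angle(u,p).
\]
\end{theorem}

It remains to find a warm start. Write $p=\ip{A}{He_k(x)}$ for a symmetric $k$-tensor $A$. On the sphere $A$ is traceless, and this equals $\ip{A}{x^{\otimes k}}$. Let $\mu(p)$ be the largest operator norm of $A$ viewed as a $d^r\times d^{k-r}$ matrix, over $1\le r<k$, with $\mu(p)=0$ if $k=1$. For $k=2$ this is $\|A\|_{op}$.

\begin{theorem}\label{thm:examples}
Let $y=g(p(x))+\varsigma\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $x$ and $0\le\varsigma\le L$. Let $p\in\cV_k$ have norm one, and let $g\in\cG_L$ satisfy $\Var(g(p))\ge1/L$. Assume one of the following.
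\begin{enumerate}[(a)]
\item $|\E g'(Z)|\ge1/L$, and $\mu(p)$ is at most a sufficiently small constant.
\item $g$ is nondecreasing and $L$-Lipschitz.
\item The learner knows $\varsigma$, a map $\Psi\in\{\mathrm{id},|\cdot|\}$, and levels $\tau_\pm\in[-L,L]$ with $\tau_+-\tau_-\ge1/L$, such that:
\begin{itemize}
\item the events $\Psi(f^*)\le\tau_-$ and $\Psi(f^*)>\tau_+$ each have probability at least $1/L$;
\item for each $\tau\in[\tau_-,\tau_+]$, the set $\{z:\Psi(g(z))>\tau\}$ or its complement is an interval.
\end{itemize}
\end{enumerate}
Run Algorithm~\ref{alg}, using in cases (b) and (c) the polynomial time warm starts of Appendices~\ref{app:b} and~\ref{app:c}. If $n,m_2=\tilde\Omega(d^k)$ and $m_1=\tilde\Omega(1)$, then with high probability
\[
\|f(\cdot;\hat\theta)-f^*\|^2=\tilde O\Big(\frac{\varsigma^2d^k}{n}+\frac{m_1}{n}+\frac1{m_1^{2\beta}}\Big).
\]
\end{theorem}

Case (a) contains the targets of \cite[Theorem 3]{NDL}, where $\mu(p)=o(1)$. It also contains those of \cite{WNL}, whose flattenings are block diagonal, so that $\mu(p)=O(d^{-1/2})$. Cases (b) and (c) place no incoherence condition on $p$, and (c) applies to all polynomials, including even ones.

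\begin{corollary}\label{cor:poly}
For every nonconstant polynomial $g$ and every $p\in\cV_k$ of norm one, a three-layer network with test error $\tilde O(\varsigma^2d^k/n+n^{-4/5})$ can be learned with high probability in polynomial time from $n=\tilde\Omega(d^k)$ samples. The learner needs only $k$, $\varsigma$, upper bounds on the degree and coefficients of $g$, and a lower bound on the magnitude of its leading coefficient. The constants depend only on these quantities.
\end{corollary}

For $g(z)=z$ the problem is linear regression in dimension $D$. So neither the threshold $d^k$ nor the term $\varsigma^2d^k/n$ can be improved by more than logarithms.

\paragraph{Proof Sketch.} For Theorem~\ref{thm:ident}, take a vector field tangent to the level sets of $u$. Its divergence is orthogonal to every function of $u$. We choose the field so that the divergence correlates with $g(p)$ as soon as $\nabla u$ and $\nabla p$ are not parallel. To see that they are not, we apply Bochner's formula to the divergence-free field $u\nabla p-p\nabla u$, and bound that field from below by a Wronskian along a random circle.

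In case (a), one integration by parts shows that $\K f^*$ is nearly parallel to $p$. In case (b), Isotron predicts a monotone function of $p$ to constant accuracy, and Theorem~\ref{thm:ident} forces its feature to be close to $p$. In case (c), each event $\Psi(f^*)>\tau$ is given by the sign of a quadratic form of rank at most two in $(1,h(x))$. It can therefore be learned from $\tilde O(d^k)$ samples under a nuclear norm constraint. Averaging over $\tau$ approximates a function of $p$, and we recover $p$ as the feature whose gradient is parallel to the gradient of that function.

\paragraph{Comparison to one gradient step.} Theorem~\ref{thm:ident} also shows that the first term of \eqref{eq:old} can be as large as $\|A\|_{op}^2$, which matches the upper bound of \cite{NDL} for polynomial links. For our activation, their infinite width operator is a multiple of the orthogonal projection $P_2$ onto $\cV_2$.

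\begin{proposition}\label{prop:floor}
On the sphere, let $p=x^TAx$ have norm one, with $A=\alpha\diag(I_r,-I_r,0)$ and $1\le r\le d/4$. Let $f^*=p+p^2-1$. Then $\inf_q\|q(P_2f^*)-f^*\|^2\gtrsim1/r\asymp\|A\|_{op}^2$.
\end{proposition}

For $r=1$, no function of the one-step feature beats constant error, while Corollary~\ref{cor:poly} learns the same target to any accuracy. Proofs for this section are in Appendix~\ref{app:examples}.

\section{An Optimization-Based Depth Separation}\label{sec:sep}

Let $d$ be even and large, let $\nu$ be uniform on the sphere, and let $A$ be symmetric with eigenvalues $\pm d^{-1/2}$, each of multiplicity $d/2$. Put $f^*=\relu(x^TAx)-\E\relu(x^TAx)$. By \cite[Theorem 4]{NDL}, if $Cd^{-2}\le\epsilon\le c$, a two-layer network with a polynomially bounded activation and squared error at most $\epsilon$ has width or largest weight at least $c\exp(c\,\epsilon^{-1/2}\log(d\epsilon))$. These constants depend on the activation.

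The matching upper bound in that theorem stops at $\epsilon=d^{-1/6}$, where the lower bound is $\exp(\tilde\Theta(d^{1/12}))$. Without the floor we can go further.

\begin{corollary}\label{cor:sep}
With $\tilde O(d^2)$ noiseless samples and $\tilde O(d^2)$ neurons, Algorithm~\ref{alg} learns $f^*$ to squared error $3/d$ with high probability. A two-layer network with this error has width or largest weight $\exp(\Omega(\sqrt d))$.
\end{corollary}

The proof is in Appendix~\ref{app:sep}.

\section{Discussion}

Near-Gaussianity of the feature is what makes a single gradient step point in the right direction. It is needed neither for identifiability nor for local convergence. Several questions remain open. Can gradient descent alone replace the warm start in case (c)? Can the assumption on the first layer be relaxed to allow $\sigma_2=\relu$? Can one treat several features, or features that mix degrees? For mixed degrees Theorem~\ref{thm:ident} fails as stated, since $x_1^2$ is a function of $x_1$. Finally, we have not tracked how the constants depend on $k$ and $L$.

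\newpage
\appendix

\section{Univariate Approximation}\label{app:uni}

All limits below are uniform over the objects satisfying the stated hypotheses, and we freely apply lemmas with a larger constant in place of $L$. If $U$ is regular and $\psi\in\cG_L$, then $\|\psi(U)\|_s+\|\psi'(U)\|_s\le Cs^C$. Markov's inequality with $s=100\log n$ gives $\PP(|U|>B)\le n^{-100}$, and the same bound holds for $y$.

\begin{lemma}\label{lem:uni}
Let $U$ be regular, let $\psi\in\cG_L$, and put $\omega_\delta(z)=\sup_{|t-z|\le\delta}|\psi'(t)-\psi'(z)|$.
\begin{enumerate}[(i)]
\item $\|\omega_\delta(U)\|_8\to0$ as $\delta\to0$.
\item If $U'$ is regular and $\|U'-U\|_{16}\le r$, then $\|\psi(U')-\psi(U)-\psi'(U)(U'-U)\|_4=o(r)$ as $r\to0$.
\item $\|\psi'(U)\|_4\to0$ as $\|\psi(U)\|\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Higher moments are bounded, so in (i) and (iii) it suffices to prove convergence in probability.

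(i) The quantity $\omega_\delta(z)$ is at most the mass that $|d\psi'|$ gives to $[z-\delta,z+\delta]$. By Fubini's theorem, for $\delta\le1$ and an integer $R\ge1$,
\[
\E[\omega_\delta(U)\1_{|U|\le R}]\le L(R+2)^L\sup_t\PP(|U-t|\le\delta)\le L^2(R+2)^L\delta^{1/L}.
\]
Take $R$ large and then $\delta$ small.

(ii) Let $e=U'-U$. Splitting according to whether $|e|\le\delta$, the remainder is at most
\[
|e|\,\omega_\delta(U)+C\delta^{-1}e^2(1+|U|+|U'|)^L.
\]
Its $L^4$ norm is at most $r\|\omega_\delta(U)\|_8+Cr^2/\delta$. Take $\delta=\sqrt r$.

(iii) Suppose $\|\psi(U)\|\le t$. Partition $\R$ into cells of length $\delta$, and let $U'$ be a conditionally independent copy of $U$ given its cell. Almost surely,
\[
|\psi'(U)|\le\omega_\delta(U)+\frac{|\psi(U)-\psi(U')|}{|U-U'|}.
\]
For each cell $I$, regularity gives $\PP(U\in I,\,|U-U'|\le\sqrt t)\le Lt^{1/(2L)}$. Hence
\[
\PP(|U-U'|\le\sqrt t)\le\PP(|U|>R)+(2R/\delta+2)Lt^{1/(2L)}.
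\]
Outside this event the quotient is at most $|\psi(U)-\psi(U')|/\sqrt t$, whose $L^2$ norm is at most $2\sqrt t$. Take $R$ large and $\delta$ small, and then $t$ small.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $g\in\cG_L$ and $m_1\ge2B+1$. There is $\bar g\in\cQ$ such that $\|\bar g(U)-g(U)\|^2=\tilde O(m_1^{-2\beta}+1/n)$ for every regular $U$.
\end{lemma}

\begin{proof}
Interpolate $g$ linearly between the $b_j$, and extend by constants outside $[-B,B]$. The result has the form $q_a$ with $\sum_{j\ge1}a_j=0$. The mesh is at most one, and the slopes are averages of $g'$ over the cells. So on $[-R,R]$ we have $|\bar g|,|\bar g'|\le L(R+1)^L$. The variation of $\bar g'$ there is at most $3L(R+1)^L$, counting the jumps at $\pm B$. Thus $\bar g\in\cQ$. On $[-B,B]$ the error is $O(B^L(B/m_1)^\beta)$. By Cauchy--Schwarz, the event $|U|>B$ contributes $O(n^{-50})$ to the squared norm.
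\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

We use two standard concentration estimates, proved in Appendix~\ref{app:conc}. Each fails with probability $O(n^{-20})$. We apply them $O(\log n)$ times, conditionally on the earlier batches.

\begin{lemma}\label{lem:conc}
Let $v\in\R^D$ and $\zeta\in\R$ be random, with $D\le n$. Suppose that $\|\zeta\|_s$ and $\|\ip wv\|_s$ are at most $Cs^C$ for all unit $w$ and all $s\ge1$. Then
\[
|(\hE-\E)\zeta v|^2=\tilde O\Big(\frac{D\|\zeta\|^2+1}{n}\Big),\qquad\|(\hE-\E)\zeta vv^T\|_{op}=\tilde O\big(\sqrt{D/n}\big).
\]
\end{lemma}

\begin{lemma}\label{lem:fit}
Fix a unit $w\in\cW$. Let $q^\circ$ minimize $\|q^\circ(u_w)-f^*\|$ over $\cQ$, and let $q$ be the link fitted by Algorithm~\ref{alg}. Then $\|q(u_w)-q^\circ(u_w)\|^2=\tilde O(m_1/n)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\epsilon^2$ be the right side of \eqref{eq:new}, with a sufficiently large logarithmic factor. The loss of the output is always $O(1)$, so we may assume that $\epsilon$ is below any given constant. Write $p=u_{w^*}$.

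\paragraph{The warm start.} Since $\|u_w\|\asymp|w|$ on $\cW$, unit vectors satisfy $|w-w^*|\lesssim\angle(p,u_w)$. In case (i), $\K f^*=u_{\E[yh]}$, so $|\E[yh]|\asymp\|\K f^*\|$. Lemma~\ref{lem:conc} gives $|(\hE-\E)yh|=\tilde O(\sqrt{D/n})\le c\,|\E[yh]|$. In both cases, Stage 2 therefore starts with $|w-w^*|\le r_0$, where $r_0\le1/L$ is a constant that we can make as small as we wish by decreasing $c$.

\paragraph{The residual.} Consider a round with $r=|w-w^*|\le r_0$. Below, $o(1)$ denotes a quantity that is arbitrarily small when $r_0$ and $\epsilon$ are small and $n=\tilde\Omega(D)$. Put
\[
u=u_w,\qquad e=u-p,\qquad H=q(u)-f^*,\qquad H^\circ=q^\circ(u)-f^*.
\]
Assumption~\ref{as:h} gives $\|e\|_{16}\lesssim r$, and hence $\|g(u)-g(p)\|\lesssim r$. Lemma~\ref{lem:fit}, identifiability and Lemma~\ref{lem:interp} give
\begin{equation}\label{eq:res}
\|H-H^\circ\|\le\epsilon,\qquad r/L-\epsilon\le\|H^\circ\|\le\|\bar g(u)-f^*\|\lesssim r+\epsilon.
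\end{equation}
It follows that $\|(q-g)(u)\|\lesssim r+\epsilon$. By Lemma~\ref{lem:uni}(iii),
\begin{equation}\label{eq:der}
\|(q'-g')(u)\|_4=o(1).
\end{equation}

\paragraph{The gradient.} Write $g'(u)e=H^\circ+(\bar g-q^\circ)(u)+\rho$, where
\[
\rho=[g(p)-g(u)+g'(u)e]+[g(u)-\bar g(u)]+[f^*-g(p)].
\]
Lemma~\ref{lem:uni}(ii) gives $\|\rho\|\le o(1)r+2\epsilon$. Since $\cQ$ is convex and contains $\bar g$, the optimality of $q^\circ$ gives $\ip{H^\circ}{(\bar g-q^\circ)(u)}\ge0$. Together with \eqref{eq:res}, this yields
\[
\ip{H^\circ}{g'(u)e}\ge\tfrac12\|H^\circ\|^2-\tfrac12\|\rho\|^2\ge\Big(\frac1{4L^2}-o(1)\Big)r^2-C\epsilon^2.
\]
The population gradient is $G=\E[Hq'(u)h]$. By \eqref{eq:res}, \eqref{eq:der} and H\"older's inequality,
\begin{align*}
\ip G{w-w^*}&=\ip{H^\circ}{g'(u)e}+\ip{H-H^\circ}{g'(u)e}+\ip H{(q'-g')(u)e}\\
&\ge\ip{H^\circ}{g'(u)e}-C\epsilon r-o(1)(r+\epsilon)r.
\end{align*}
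Also $|G|\le\sup_{|v|=1}\|H\|\,\|q'(u)\|_4\|u_v\|_4\lesssim r+\epsilon$.

For the empirical gradient $\hat G$, apply Lemma~\ref{lem:conc} with $\zeta=q(u)-y$ and $v=q'(u)h$. Since $\|\zeta\|^2=\|H\|^2+\varsigma^2$, we get $|\hat G-G|\le o(1)(r+\epsilon)+\epsilon$. With $\gamma=1/(8L^2)$, we conclude that
\begin{equation}\label{eq:grad}
\ip{\hat G}{w-w^*}\ge\gamma r^2-C\epsilon^2,\qquad|\hat G|\lesssim r+\epsilon.
\end{equation}

\paragraph{Contraction.} The vector $w-\eta(I-ww^T)\hat G$ lies in $\cW$ and has norm at least one. Normalizing it is projection onto the unit ball, which does not increase its distance to $w^*$. Since $\ip w{w-w^*}=r^2/2$, the new distance $r_+$ satisfies
\[
r_+^2\le r^2-2\eta\ip{\hat G}{w-w^*}+\eta|\hat G|r^2+\eta^2|\hat G|^2\le(1-\eta\gamma)r^2+C\eta\epsilon^2.
\]
The last step uses \eqref{eq:grad}, with $\eta$, $r_0$ and $\epsilon$ small. We may assume $C\epsilon^2\le\gamma r_0^2$, so $r_+\le r_0$ and the argument can be repeated. After $T=\lceil(\eta\gamma)^{-1}\log n\rceil$ rounds, $r^2\lesssim1/n+\epsilon^2\lesssim\epsilon^2$. Applying \eqref{eq:res} to the final fit gives $\|H\|\lesssim\epsilon$.
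\end{proof}

\subsection{Concentration}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Minkowski's inequality applied to $|v|^2=\sum_iv_i^2$ gives $\|\,|v|\,\|_s\le C\sqrt Ds^C$ for $s\ge2$. So $|\zeta|=\tilde O(1)$ and $|v|=\tilde O(\sqrt D)$ outside an event of probability $n^{-100}$. With probability $1-n^{-99}$ no sample falls in this event, and setting the summands to zero on it changes their means by $O(Dn^{-50})$.

After this truncation, $\zeta v$ has norm $\tilde O(\sqrt D)$ and second moment $\tilde O(D)\|\zeta\|^2$. The matrix $\zeta vv^T$ has norm $\tilde O(D)$, and its expected square is at most $\tilde O(D)\,\E[vv^T]\preceq\tilde O(D)I$. Both claims follow from the matrix Bernstein inequality \cite{Tropp} and $D\le n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Let $u=u_w$, and let $M=\tilde O(1)$ bound $B$ and the sup norm of every member of $\cQ$. For $\psi\in\cQ$ put $\mathcal E_\psi=(\psi(u)-y)^2-(q^\circ(u)-y)^2$. Convexity gives $\E\mathcal E_\psi\ge\|\psi(u)-q^\circ(u)\|^2$.

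Truncate to $|y|\le B$ as above. Then $|\mathcal E_\psi|\le4M|\psi(u)-q^\circ(u)|\le8M^2$, so the variance is at most $16M^2\,\E\mathcal E_\psi$. The set $\cQ$ has a $1/n$-net in the sup norm of size at most $(3Mn)^{m_1+1}$. Bernstein's inequality and a union bound over the net give
\[
\E\mathcal E_\psi\le2\hE\mathcal E_\psi+\tilde O(m_1/n)\qquad\text{for all }\psi\in\cQ.
\]
The fitted link has $\hE\mathcal E_q\le2/n$, which proves the claim.
\end{proof}

\section{Proofs for Section~\ref{sec:examples}}\label{app:examples}

This appendix uses the operators $\nabla,\dv,\Delta,\Gamma$, the random circle $x_t=x\cos t+z\sin t$, and Facts (F1)--(F4), all from Appendix~\ref{app:harm}. Let $\lambda=\lambda_k\asymp1$, and let $P_k$ be the orthogonal projection onto $\cV_k$.

\subsection{Identifiability}

For $u,v\in\cV_k$ define
\[
W(u,v)=|\nabla u|^2|\nabla v|^2-\ip{\nabla u}{\nabla v}^2\ge0.
\]
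This is a polynomial of degree at most $4k$, and it is unchanged when a multiple of $u$ is added to $v$.

\begin{lemma}\label{lem:wedge}
If $u,v\in\cV_k$ are orthonormal, then $\E W(u,v)\gtrsim1$. If moreover $g,p$ are as in Theorem~\ref{thm:ident}, then $\E[g'(p)^2W(u,v)]\gtrsim1$.
\end{lemma}

\begin{proof}
Let $J=u\nabla v-v\nabla u$ and $W=W(u,v)$. Since $u$ and $v$ have the same eigenvalue, $\dv J=u\Delta v-v\Delta u=0$. The antisymmetric part of $\nabla J$ is $\pm(\nabla u\otimes\nabla v-\nabla v\otimes\nabla u)$, with squared Frobenius norm $2W$. Hence $\tr((\nabla J)^2)\ge-2W$, and (F3) gives
\begin{equation}\label{eq:boch}
2\,\E W\ge\tfrac{d-2}d\,\E|J|^2.
\end{equation}

We next claim that real trigonometric polynomials $\phi,\psi$ of degree at most $k$ satisfy
\begin{equation}\label{eq:wr}
\big(\phi(0)\psi(\tfrac\pi2)-\psi(0)\phi(\tfrac\pi2)\big)^2\le C_k\int_0^{2\pi}(\phi\psi'-\psi\phi')^2\,dt.
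\end{equation}
Both sides vanish for linearly dependent pairs. Under a linear change of the pair, both are multiplied by the squared determinant. So it suffices to consider pairs that are orthonormal in $L^2[0,2\pi]$, and these form a compact set. On it the left side is bounded, and the integral is continuous and positive, because analytic functions with zero Wronskian are linearly dependent. This proves \eqref{eq:wr}.

Apply \eqref{eq:wr} to $\phi(t)=u(x_t)$ and $\psi(t)=v(x_t)$, and take expectations. By (F4), the integral has mean $2\pi\,\E\ip{J(x)}z^2=2\pi c_d\,\E|J|^2$, and the left side has mean
\[
2\,\E[u(x)^2v(z)^2]-2\,\E[(uv)(x)\,(uv)(z)]=2+O(1/d).
\]
Thus $\E|J|^2\gtrsim1$, and \eqref{eq:boch} gives the first claim.

For the second claim, the Poincar\'e inequality and Cauchy--Schwarz give
\[
1/L\le\Var(g(p))\le2\,\E[g'(p)^2|\nabla p|^2]\lesssim\|g'(p)\|.
\]
Since $\|g'(p)\|_4\lesssim1$, the Paley--Zygmund inequality gives $\PP(|g'(p)|\ge c_1)\ge2c_1$ for a constant $c_1>0$. Since $\|W\|\ge\E W\gtrsim1$, Lemma~\ref{lem:anti} gives a constant $c_2>0$ with $\PP(W<c_2)\le c_1$. Hence $\E[g'(p)^2W]\ge c_1^3c_2$.
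\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
We may assume that $q(u)\in L^2$ and that $\vartheta=\angle(u,p)$ has $\sin\vartheta>0$. Write $p=u\cos\vartheta+v\sin\vartheta$, with $u,v$ orthonormal. Let $W=W(u,v)$ and
\[
X=\Gamma(u,u)\nabla v-\Gamma(u,v)\nabla u.
\]
Then $\ip X{\nabla u}=0$ and $\ip X{\nabla p}=W\sin\vartheta$. Moreover,
\[
\dv X=\Gamma(\Gamma(u,u),v)-\Gamma(\Gamma(u,v),u)-\lambda\Gamma(u,u)v+\lambda\Gamma(u,v)u.
\]
By (F2), $W$ and $\dv X$ have bounded moments of every fixed order.

Let $\chi(t)=(g(t+\delta)-g(t))/\delta$, so that $|\chi-g'|\le\omega_\delta$. By Lemma~\ref{lem:uni}(i) and Lemma~\ref{lem:wedge}, we can fix a constant $\delta>0$ such that $\E[\chi(p)g'(p)W]\gtrsim1$. Define the test function
\[
\Xi=-\dv(\chi(p)X)=-\chi(p)\dv X-\chi'(p)W\sin\vartheta,
\]
which has $\|\Xi\|\lesssim1$. For smooth compactly supported $\phi$, integration by parts gives
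\[
\E[\Xi\,\phi(u)]=\E[\chi(p)\phi'(u)\ip X{\nabla u}]=0.
\]
So $\E[\Xi\mid u]=0$, and $\E[\Xi\,q(u)]=0$. Integrating by parts once more,
\[
\|\Xi\|\,\|g(p)-q(u)\|\ge\E[\Xi\,g(p)]=\sin\vartheta\;\E[\chi(p)g'(p)W]\gtrsim\sin\vartheta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:examples}}

We first verify the hypotheses of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:layer}
Fix $c_0\in(0,1/2]$ and let $m_2\ge Cc_0^{-2}D\log n$, where $n\ge D$. With high probability, $w\mapsto u_w$ is a bijection from $\cW$ to $\cV_k$, and $\|\K-P_k\|_{op}\le c_0$. In particular $\frac12|w|^2\le\|u_w\|^2\le2|w|^2$ on $\cW$.
\end{lemma}

\begin{proof}
In the Gaussian case, the functions $He_k(\ip vx)=\ip{v^{\otimes k}}{He_k(x)}$ with $|v|=1$ span $\cV_k$. A proper subspace contains them only for a null set of $v$, so $D$ random ones span $\cV_k$ almost surely. The choice of $\Lambda$ makes $w\mapsto u_w$ an isometry on $\cW$, so $\K=P_k$.

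On the sphere, let $\Phi(x)\in\R^D$ list an orthonormal basis of $\cV_k$. The addition theorem states that $\ip{\Phi(x)}{\Phi(x')}=D\,G_k^{(d)}(\ip x{x'}/d)$. Hence $h=M\Phi$, where $M$ has rows $m_2^{-1/2}\Phi(\sqrt d\,v_i)$. The operator $\K$ vanishes on $\cV_k^\perp$ and has matrix $M^TM$ on $\cV_k$. This is an average of independent positive semidefinite matrices with mean $I$ and norm $D$. The matrix Chernoff inequality \cite{Tropp} gives the claim.
\end{proof}

We enlarge $L$ to a bigger constant where needed, including in the definitions of $B$ and $\cQ$. Assumption~\ref{as:y} follows from (F2). Assumption~\ref{as:h} follows from Lemma~\ref{lem:layer}, (F2) and Lemma~\ref{lem:anti}, because $\|u_w-t\|\ge\|u_w\|$.

Write $p=\alpha u_{w^*}$ with $|w^*|=1$ and $\alpha\asymp1$. Theorem~\ref{thm:ident} and Lemma~\ref{lem:layer} give
\[
\|q(u_w)-g(p)\|\gtrsim\min_t|w^*-tw|\ge\tfrac12|w-w^*|
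\]
for unit $w$ with $|w-w^*|\le1$. So $(g(\alpha\,\cdot),u_{w^*})$ is identifiable, and so is $(g(-\alpha\,\cdot),u_{-w^*})$. Both pairs represent $f^*$ exactly.

By Theorem~\ref{thm:main}, it now suffices to produce a warm start for which $\sin\angle(u_w,p)$ is below a prescribed constant. We do so in each of the three cases, using a constant number of batches.

\subsubsection{Case (a): incoherent features}

The next lemma is an application of the Malliavin--Stein method \cite{NPbook}. It plays the role of the approximate Stein lemmas of \cite{NDL,WNL}.

\begin{lemma}\label{lem:stein}
Let $p\in\cV_k$ have norm one, let $g\in\cG_L$, and put $\delta=\mu(p)+1/d$. Then
\[
\|P_k\,g(p)-\ip{g(p)}p\,p\|\lesssim\delta,\qquad|\ip{g(p)}p-\E g'(Z)|\lesssim\sqrt\delta.
\]
\end{lemma}

\begin{proof}
Let $v\in\cV_k$ have norm one and tensor $A'$, so that $\|A'\|_F\asymp1$. Let $\Pi$ be the inner product of the Euclidean gradients of $p$ and $v$. The product formula for Hermite tensors \cite{NPbook} gives
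\[
\Pi=k^2\sum_{r=1}^k(r-1)!\binom{k-1}{r-1}^2\ip{A\otimes_rA'}{He_{2k-2r}(x)},
\]
where $\otimes_r$ contracts $r$ indices. The term $r=k$ is constant. For $r<k$ we have $\|A\otimes_rA'\|_F\le\mu(p)\|A'\|_F$. So the Gaussian variance of $\Pi$ is $O(\mu(p)^2)$.

In the Gaussian case $\Gamma(p,v)=\Pi$. In the spherical case $\Gamma(p,v)=\Pi-k^2pv/d$, and $\Pi$ is homogeneous of degree $2k-2$. Conditioning a Gaussian vector on its length shows that the variance of $\Pi$ on the sphere is at most its Gaussian variance. Since $\E\Gamma(p,v)=\lambda\ip pv$, in both cases
\[
\|\Gamma(p,v)-\lambda\ip pv\|\lesssim\delta.
\]
For $v\perp p$ this gives $\lambda\ip{g(p)}v=\E[g'(p)\Gamma(p,v)]=O(\delta)$, which is the first claim.

For $v=p$ and Lipschitz $\phi$ it gives
\[
|\E[\phi'(p)-p\,\phi(p)]|=|\E[\phi'(p)(1-\Gamma(p,p)/\lambda)]|\lesssim\delta\|\phi'\|_\infty.
\]
Stein's bound states that the total variation distance from $p$ to $Z$ is at most the supremum of the left side over $\|\phi'\|_\infty\le2$ \cite[Theorem 3.3.1]{NPbook}. So $p$ and $Z$ can be coupled to differ with probability $O(\delta)$. Cauchy--Schwarz gives $|\E[p\,g(p)]-\E[Zg(Z)]|\lesssim\sqrt\delta$, and $\E[Zg(Z)]=\E g'(Z)$.
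\end{proof}

By Lemmas~\ref{lem:layer} and~\ref{lem:stein}, for small $c_0$ and $\delta$ we have $\|\K f^*\|\gtrsim1$ and $\sin\angle(\K f^*,p)\lesssim c_0+\delta$. So condition (i) of Theorem~\ref{thm:main} holds for one of the two pairs above. This proves case (a).

\subsubsection{Case (b): monotone links}\label{app:b}

We use the following result.

\begin{lemma}[{\cite[Theorem 2]{KKKS}}]\label{lem:iso}
Let $(X,Y)$ satisfy $|X|\le1$, $Y\in[0,1]$ and $\E[Y\mid X]=\phi(\ip{w_0}X)$, where $|w_0|\le W_0$ and $\phi:\R\to[0,1]$ is nondecreasing and $1$-Lipschitz. Run L-Isotron on $n$ samples. With probability $1-\delta$, one of its first $O((W_0n)^{1/4})$ iterates, each of the form $q(\ip wX)$, has squared $L^2$ distance $O((W_0^2\log(n/\delta)/n)^{1/4})$ from $\E[Y\mid X]$.
\end{lemma}

Let $\sig(t)=1/(1+e^{-t})$, let $\bar s(t)=\E_\xi\sig(t+\varsigma\xi)$, and put $\tilde g=\bar s\circ g$. Then $\E[\sig(y)\mid x]=\tilde g(p)$. We have $0<\bar s'\le1$ and $|\bar s''|\le1$, so $\tilde g$ is nondecreasing and $L$-Lipschitz, and lies in $\cG_C$.

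By the Paley--Zygmund and Markov inequalities, with constant probability two independent copies of $g(p)$ lie in $[-C,C]$ and differ by at least $c$. Since $\bar s'\gtrsim1$ on that interval, $\Var(\tilde g(p))\gtrsim1$.

The warm start runs L-Isotron on $X=h(x)/(B\sqrt D)$ and $Y=\sig(y)$, and selects an iterate on a fresh batch. We may condition on $|X|\le1$, which has probability at least $1-n^{-100}$ and does not affect $\E[Y\mid X]$. Lemma~\ref{lem:iso} with $W_0=\tilde O(\sqrt D)$, and Hoeffding's inequality for the selection, give $q$ and $w\in\cW$ with
\[
\|q(u_w)-\tilde g(p)\|^2=\tilde O((D/n)^{1/4}).
\]
For $n=\tilde\Omega(D)$ this is below any prescribed constant, so $w\ne0$. Theorem~\ref{thm:ident} then makes $\sin\angle(u_w,p)$ as small as required, and we return $w/|w|$. This proves case (b).

\subsubsection{Case (c): levels crossed at most twice}\label{app:c}

Let $\tilde g$ be $(\Psi\circ g-\tau_-)/(\tau_+-\tau_-)$ clipped to $[0,1]$, and let $F=\tilde g(p)$. The set $\{\tau_-<\Psi\circ g\le\tau_+\}$ is a union of at most three intervals. On each of them $\tilde g'=\pm g'/(\tau_+-\tau_-)$ with a fixed sign, and $\tilde g$ is constant on each complementary interval. Thus $\tilde g\in\cG_C$. Also $\Var(F)\gtrsim1$, because $F$ takes each of the values $0$ and $1$ with probability at least $1/L$.

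The warm start first learns $F$ to constant accuracy, and then reads off $p$ without further labels.

\begin{lemma}\label{lem:learnF}
For each constant $\varepsilon>0$, a constant number of batches of size $n=\tilde\Omega(D)$ suffices to compute, in polynomial time, a $[0,1]$-valued function $\hat F$ with $\|\hat F-F\|_1\lesssim\varepsilon$ with high probability.
\end{lemma}

\begin{proof}
We will choose constants $\rho,N,S$ depending on $\varepsilon$. Let $\tau_j=\tau_-+j(\tau_+-\tau_-)/N$ and $Y_j=\1\{\Psi(f^*)>\tau_j\}$. Then $|F-\frac1N\sum_{j=1}^NY_j|\le1/N$, so it suffices to learn the $Y_j$ on average.

\paragraph{A convex problem.} Let $\bar h=(1,h)\in\R\oplus\cW$. For symmetric $M$ let $Q_M=\bar h^TM\bar h$, and let $\|M\|_*$ be the nuclear norm. By (F2), $\|Q_M\|\lesssim\|M\|_*$. Consider the logistic loss and its gradient,
\[
\cL_j(M)=\E[\log(1+e^{Q_M})-Y_jQ_M],\qquad\nabla\cL_j(M)=\E[(\sig(Q_M)-Y_j)\bar h\bar h^T].
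\]
By hypothesis, $Y_j=\1\{\pi_j(p)>0\}$ almost surely, where $\pm\pi_j(p)$ is a product of one or two factors $(p-b)/(1+|b|)$ with $b\in\R$. Each factor is a linear form in $\bar h$ with bounded coefficient vector, so $\pi_j(p)=Q_M$ for some $M$ with $\|M\|_*\lesssim1$. Each factor has $L^2$ norm at least $1/\sqrt2$, so $\PP(|\pi_j(p)|\le t)\to0$ uniformly as $t\to0$, by Lemma~\ref{lem:anti}. We can therefore fix $\rho$, independently of $N$, such that
\[
\min_{\|M\|_*\le\rho}\cL_j(M)\le\E\log\big(1+e^{-c\rho|\pi_j(p)|}\big)\le\varepsilon.
\]

\paragraph{Removing the noise.} Choose $R$ with $\PP(|f^*|>R)\le1/N$. Consider the function $t\mapsto(\Psi(t)-\tau_{j-1})/(\tau_j-\tau_{j-1})$ clipped to $[0,1]$. Extend it periodically from $[-R,R]$ by reflection. A Fej\'er mean of constant degree gives a trigonometric polynomial $\phi_j$, with values in $[0,1]$, that is within $1/N$ of this function on $[-R,R]$.

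Then $|\phi_j(f^*)-Y_j|\le1/N$ unless $|f^*|>R$ or $\tau_{j-1}<\Psi(f^*)\le\tau_j$. The latter events are disjoint, so
\begin{equation}\label{eq:avg}
\frac1N\sum_{j=1}^N\|\phi_j(f^*)-Y_j\|^2\le\frac3N.
\end{equation}
Obtain $\mathcal T_j$ from $\phi_j$ by multiplying the coefficient of $e^{i\omega t}$ by $e^{\omega^2\varsigma^2/2}$. Then $\E[\mathcal T_j(y)\mid x]=\phi_j(f^*)$, and $\mathcal T_j$ is bounded by a constant depending on $N$. By Lemma~\ref{lem:conc} and Cauchy--Schwarz, for a fixed $M$ the estimate $\hE[(\sig(Q_M)-\mathcal T_j(y))\bar h\bar h^T]$ is within
\[
e_j=C\|\phi_j(f^*)-Y_j\|+\tilde O\big(\sqrt{D/n}\big)
\]
of $\nabla\cL_j(M)$ in operator norm. Only the constant in the $\tilde O$ depends on $N$.

\paragraph{Optimization.} For each $j$, run $S$ Frank--Wolfe steps from $M_0=0$:
\[
M_{i+1}=(1-\alpha_i)M_i+\alpha_iZ_i,\qquad\alpha_i=2/(i+2).
\]
Here $Z_i$ minimizes, over $\|Z\|_*\le\rho$, the inner product with a fresh estimate of $\nabla\cL_j(M_i)$. It equals $\pm\rho\,vv^T$ for an extreme eigenvector $v$ of that estimate.

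Let $\Delta_i=\cL_j(M_i)-\min_{\|M\|_*\le\rho}\cL_j(M)$. Convexity, $|\sig'|\le1$ and $\|Q_M\|\lesssim\|M\|_*$ give
\[
\Delta_{i+1}\le(1-\alpha_i)\Delta_i+2\alpha_i\rho e_j+C\alpha_i^2\rho^2.
\]
By induction, $\Delta_S\le2\rho e_j+4C\rho^2/(S+2)$.

Put $\hat Y_j=\1\{Q_{M_S}>0\}$ and $\hat F=\frac1N\sum_j\hat Y_j$. The logistic loss is at least $\log2$ wherever $\hat Y_j\ne Y_j$. Averaging over $j$ and using \eqref{eq:avg},
\[
\|\hat F-F\|_1\lesssim\frac1N+\varepsilon+\frac{\rho^2}S+\frac\rho{\sqrt N}+\rho\,\tilde O\big(\sqrt{D/n}\big).
\]
Choose $S$ and $N$ large, and then $n=\tilde\Omega(D)$.
\end{proof}

\paragraph{Recovering the feature.} Fix a small constant $t>0$. Draw $x\sim\nu$ and, independently given $x$, two directions $z,z'$ as in (F4). Write $\partial_z$ for the derivative at $x$ in the direction $z$, and put
\[
\mathsf d_z=\frac{\hat F(x\cos t+z\sin t)-\hat F(x)}t,\qquad\cH(w)=\E\big(\mathsf d_z\,\partial_{z'}u_w-\mathsf d_{z'}\,\partial_zu_w\big)^2.
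\]
The warm start generates $n$ such triples itself, forms the empirical version $\hat\cH$ of this quadratic form, and returns a unit vector $\hat w\in\cW$ that minimizes it.

Let $\cH_0$ be the same form with $\mathsf d_z$ replaced by $\partial_zF=\tilde g'(p)\,\partial_zp$, and likewise for $z'$. Averaging over $z,z'$ by (F4), and applying Lemma~\ref{lem:wedge} to $p$ and the component of $u_w$ orthogonal to it, we get for unit $w$
\begin{equation}\label{eq:H0}
\cH_0(w)=2c_d^2\,\E[\tilde g'(p)^2\,W(p,u_w)]\gtrsim\sin^2\angle(u_w,p),\qquad\cH_0(w^*)=0.
\end{equation}

By (F4), $\|p(x_t)-p(x)\|_{16}\lesssim t$ and $\|p(x_t)-p(x)-t\,\partial_zp\|_8\lesssim t^2$. Lemma~\ref{lem:uni}(ii) then gives $\|F(x_t)-F(x)-t\,\partial_zF\|_4=o(t)$. Since $\|\hat F-F\|_4\le\|\hat F-F\|_1^{1/4}$, H\"older's inequality gives, for unit $w$,
\[
\big|\cH(w)^{1/2}-\cH_0(w)^{1/2}\big|\le2\,\|\mathsf d_z-\partial_zF\|_4\,\|\partial_{z'}u_w\|_4\lesssim\varepsilon^{1/4}/t+o(1),
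\]
where $o(1)\to0$ as $t\to0$. Lemma~\ref{lem:conc}, with $\zeta=1$ and $v=\mathsf d_z\partial_{z'}h-\mathsf d_{z'}\partial_zh$, gives $|\hat\cH-\cH|=\tilde O(\sqrt{D/n})$ on the unit sphere, with a constant depending on $t$.

Choose $t$, then $\varepsilon$, then $n=\tilde\Omega(D)$. Since $\cH_0\lesssim1$, this makes $|\hat\cH-\cH_0|$ smaller than any prescribed constant $\varepsilon'$ on the unit sphere. Then $\cH_0(\hat w)\le2\varepsilon'$, and \eqref{eq:H0} gives $\sin^2\angle(u_{\hat w},p)\lesssim\varepsilon'$. This proves case (c) and completes the proof of Theorem~\ref{thm:examples}.\qed

\subsection{Polynomial Links}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
We first show that for each $t>0$ there is $c(k,t)>0$ such that, for $d$ large in terms of $k$ and $t$,
\begin{equation}\label{eq:tail}
\PP(|p|>t)\ge c(k,t)\qquad\text{for all }p\in\cV_k\text{ of norm one}.
\end{equation}
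In the Gaussian case, let $z_1,\dots,z_k$ be independent standard Gaussian vectors and $s_1,\dots,s_k$ independent uniform signs. Polarization gives
\[
\E_s\Big[s_1\cdots s_k\;p\Big(k^{-1/2}\sum_is_iz_i\Big)\Big]=k!\,k^{-k/2}A(z_1,\dots,z_k).
\]
Each of the $2^k$ arguments of $p$ is a standard Gaussian vector, so
\[
\PP(|p|>t)\ge2^{-k}\,\PP\big(k!\,k^{-k/2}|A(z_1,\dots,z_k)|>t\big).
\]
Given $z_2,\dots,z_k$, the variable $A(z_1,\dots,z_k)$ is a centered Gaussian. Its conditional variance has mean $\|A\|_F^2\asymp1$ and, by hypercontractivity, bounded second moment. By Paley--Zygmund it is $\gtrsim1$ with probability $\gtrsim1$, which proves \eqref{eq:tail}.

In the spherical case $p$ is homogeneous, so $p(z)=(|z|/\sqrt d)^k\,p(\sqrt d\,z/|z|)$ for Gaussian $z$. The first factor exceeds $2$ with probability tending to zero, so \eqref{eq:tail} follows from the Gaussian case.

Now choose $z_0\ge2$ exceeding the absolute values of all real zeros of $g$ and $g'$. Let $\Psi=|\cdot|$, $\tau_-\ge\max_{|z|\le z_0}|g(z)|$ and $\tau_+=\tau_-+1$. These can be computed from the stated bounds on $g$. For $\tau\ge\tau_-$, the set $\{|g|\le\tau\}$ is an interval. Chebyshev's inequality gives $\PP(|f^*|\le\tau_-)\ge3/4$, and \eqref{eq:tail} gives $\PP(|f^*|>\tau_+)\gtrsim1$. In particular $\Var(f^*)\gtrsim1$. So Theorem~\ref{thm:examples}(c) applies with $\beta=2$, and we take $m_1=\lceil n^{1/5}\rceil$.
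\end{proof}

\subsection{The Error Floor of One Step}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
The normalization gives $\alpha^2\asymp1/r$. Let $A'=\diag(I_{2r},0)-(2r/d)I$ and $v=x^TA'x\in\cV_2$. Then $\|v\|\lesssim\sqrt r$, and $v\perp p$ because $\tr(AA')=0$. For Gaussian $z$ and traceless $A,A'$, we have $\E[(z^TAz)^2\,z^TA'z]=8\tr(A^2A')$. Since $\E|z|^6=d(d+2)(d+4)$, homogeneity gives
\[
\ip{f^*}v=\E[p^2v]=\frac{8d^2}{(d+2)(d+4)}\cdot2r\alpha^2\Big(1-\frac{2r}d\Big)\gtrsim1.
\]
As $\|f^*\|\lesssim1$, it follows that $\sin\angle(P_2f^*,p)\ge\ip{f^*}v/(\|f^*\|\|v\|)\gtrsim r^{-1/2}$. Now apply Theorem~\ref{thm:ident}.
\end{proof}

\section{Preliminaries on Harmonic and Hermite Polynomials}\label{app:harm}

Let $\nabla$ be the gradient, taken tangentially on the sphere, and let $\dv$ be minus its adjoint in $L^2(\nu)$. Put $\Delta=\dv\nabla$ and $\Gamma(F,G)=\ip{\nabla F}{\nabla G}$. Thus $\Delta$ is the Laplace--Beltrami or Ornstein--Uhlenbeck operator. The identity $\E[F\dv X]=-\E\ip{\nabla F}X$ holds for locally Lipschitz $F$ and $X$ that grow at most polynomially, together with their derivatives. We use four standard facts.

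\begin{enumerate}[label=(F\arabic*)]
\item \emph{Spectrum.} $\Delta$ acts on $\cV_\ell$ as $-\lambda_\ell$, with $\lambda_\ell=\ell(\ell+d-2)/d$ on the sphere and $\lambda_\ell=\ell$ in the Gaussian case. In particular the Poincar\'e inequality $\Var(F)\le2\,\E|\nabla F|^2$ holds.

\item \emph{Hypercontractivity} \cite{Beckner,NPbook}. A polynomial $F$ of degree at most $\ell$ satisfies $\|F\|_s\le(s-1)^{\ell/2}\|F\|$ for $s\ge2$. We have $2\Gamma(F,G)=\Delta(FG)-F\Delta G-G\Delta F$. So by (F1), if $F$ and $G$ have bounded degree and norm, then so do $FG$ and $\Gamma(F,G)$.

\item \emph{Integrated Bochner formula.} A polynomial vector field $J$, tangent in the spherical case, with covariant derivative $\nabla J$, satisfies
\[
\E(\dv J)^2=\varrho\,\E|J|^2+\E\tr\big((\nabla J)^2\big).
\]
On the sphere $\varrho=(d-2)/d$ is the Ricci curvature \cite{Yano}. In the Gaussian case $\varrho=1$, by two integrations by parts.

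\item \emph{Random circles.} Let $x\sim\nu$. On the sphere, let $z$ be uniform among the vectors of length $\sqrt d$ orthogonal to $x$. In the Gaussian case, let $z$ be an independent copy of $x$. Put $x_t=x\cos t+z\sin t$. Then:
\begin{itemize}
\item $(x_t,\dot x_t)=(x_t,x_{t+\pi/2})$ has the law of $(x,z)$ for every $t$, and so does $(z,x)$.
\item $\E[zz^T\mid x]$ is $c_d$ times the projection onto the tangent space, where $c_d=d/(d-1)$ on the sphere and $c_d=1$ in the Gaussian case.
\item $|\mathrm{Cov}(F(x),G(z))|\le\|F\|\|G\|/(d-1)$. Indeed, on the sphere $\E[G(z)\mid x]=G^{(d)}_\ell(0)\,G(x)$ for $G\in\cV_\ell$. The multiplier is zero for odd $\ell$, and $|G^{(d)}_{2j}(0)|=\prod_{i=0}^{j-1}\frac{2i+1}{d+2i-1}$.
\item If $F$ has degree at most $\ell$, then $\phi(t)=F(x_t)$ is a trigonometric polynomial of degree at most $\ell$. By equivalence of norms, $\sup|\phi'|+\sup|\phi''|\le C_\ell\int_0^{2\pi}|\phi|$. So both suprema have $L^s$ norm at most $2\pi C_\ell\|F\|_s$.
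\end{itemize}
\end{enumerate}

The next lemma is a weak form of the Carbery--Wright inequality \cite{CW}. We include a proof that also covers the sphere.

\begin{lemma}\label{lem:anti}
Let $d\ge3$. A polynomial $F$ of degree at most $\ell$ with $\|F\|>0$ satisfies $\PP(|F|\le\delta\|F\|)\le C_\ell\,\delta^{1/(4\ell)}$ for all $\delta>0$.
\end{lemma}

\begin{proof}
Let $\phi\ne0$ be a trigonometric polynomial of degree at most $\ell$. Factoring it as a polynomial in $e^{it}$ gives
\[
|\phi(t)|=M\prod_j\frac{|e^{it}-\zeta_j|}{1+|\zeta_j|},
\]
with at most $2\ell$ factors and $M\ge\sup|\phi|$. Each factor is below $s$ only on a set of $t\in[0,2\pi]$ of measure $O(s)$. Hence, for $\varepsilon\le1$, the set $\{|\phi|<\varepsilon\sup|\phi|\}$ has measure at most $C_\ell\,\varepsilon^{1/(2\ell)}$. Applying this to $\phi(t)=F(x_t)$ and averaging over $t$, we obtain from (F4)
\[
\PP\big(|F(x)|<\varepsilon|F(z)|\big)\le C_\ell\,\varepsilon^{1/(2\ell)}.
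\]
Now let $x,x'\sim\nu$ be independent. Choose $z$ uniformly on the sphere subject to being orthogonal to both, or independently in the Gaussian case. Both $(x,z)$ and $(z,x')$ have the law in (F4), so
\[
\PP\big(|F(x)|<\varepsilon^2|F(x')|\big)\le2C_\ell\,\varepsilon^{1/(2\ell)}.
\]
By (F2) and Paley--Zygmund, $|F(x')|>\|F\|/2$ with probability at least $c_\ell>0$. Take $\varepsilon^2=2\delta$ and use the independence of $x$ and $x'$.
\end{proof}

\section{Proofs for Section~\ref{sec:sep}}\label{app:sep}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Let $\alpha=\|x^TAx\|\asymp1$ and $p=x^TAx/\alpha\in\cV_2$. Then $\mu(p)\lesssim d^{-1/2}$, and $f^*=g(p)$, where $g$ is $\alpha\relu$ minus a bounded constant. We have $\E g'(Z)=\alpha/2$, and Lemma~\ref{lem:stein} gives $\Var(f^*)\ge\ip{f^*}p^2\gtrsim1$.

So Theorem~\ref{thm:examples}(a) applies with $\varsigma=0$ and $\beta=1$. With $n,m_2=\tilde\Theta(d^2)$ and $m_1=\lceil d^{2/3}\rceil$, the squared error is $\tilde O(d^{-4/3})$, which is below $3/d$ for large $d$. The lower bound is \cite[Theorem 4]{NDL}, as quoted in Section~\ref{sec:sep}, with $\epsilon=3/d$.
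\end{proof}

\end{document}
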